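# Spurious structural breaks in an exponentiated mean-reverting process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The change-point procedure of Chen, Mamon and Nkurunziza (2016) can be run on prices or on log prices, and on their gold data the two runs disagree. We determine what the procedure reports on prices when the log price is an Ornstein–Uhlenbeck process with no break. For mean-reversion speed $a$, volatility $\sigma$ and a Schwarz penalty $\mathrm{pen}_T$, a break is reported with probability $1-\exp(-4e^{2\sigma^2/a}/\mathrm{pen}_T)+o(1)$, uniformly over bounded $a\ge0$. The length of record needed to suppress the false break is therefore doubly exponential in $\sigma^2/a$. We also obtain the limit law of the likelihood ratio in four regimes. At the unit root, the break is placed at the price maximum and the limit is a functional of a planar Brownian bridge.

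## 1. Introduction

### 1.1 Background

A commodity can be given Ornstein–Uhlenbeck (OU) dynamics either in its price or in its log price. Dehling, et al. (2014) studied the likelihood ratio test for a change in the drift of an OU process. Chen, Mamon and Nkurunziza (2016), hereafter CMN, date the change by maximum likelihood and decide whether it exists by the Schwarz information criterion (SIC). Chen, Mamon and Davison (2017) allow several changes. This theory presumes that the series is analysed on the scale on which it is an OU process. We ask: *if the log price is an OU process without a break, what does the procedure report when it is given the price?*

The closest earlier work concerns unit root testing. Granger and Hallman (1991) drew attention to the effect of nonlinear transformations on such tests. Davies and Krämer (2003) showed that the Dickey–Fuller statistic of an exponential random walk grows like the sample size, and evaluated its limit for a simple random walk. Their analysis involves neither a search over break dates nor mean reversion. Spurious breaks caused by integrated errors were studied by Nunes, et al. (1995) and Bai (1998), and the effect of a neglected variance shift by Pitarakis (2004). Horváth and Trapani (2021) constructed change-point tests for random coefficient autoregressions, where the noise grows with the level. To our knowledge, the question above has not been treated.

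Our answer has three parts. First, an exact identity shows that the likelihood ratio is driven by the fourth power of the price at the candidate date. Second, we find its limit laws, which depend on $\gamma=\lim\sqrt{a\log T}/\sigma$. They change form at $\gamma=1$ and $\gamma=2$, the two critical values known for sums of independent random exponentials (Bovier, et al. (2002); Ben Arous, et al. (2005)). Third, we give one formula for the false-alarm probability that holds across all regimes. The SIC fails as soon as $a$ falls below about $2\sigma^2/\log\log T$, far outside the local-to-unity range $a\asymp1/T$.

### 1.2 Motivating example

CMN analyse fifteen years of gold prices, for which their criterion prefers the classical OU model to a periodic one. On prices, the criterion equals 7.83 with a break and 13.67 without, so a break is declared. On log prices the values are 18.92 and 10.04, so none is declared. Our results show that the choice of scale alone can produce a break. They are asymptotic and do not decide whether the gold break is real.

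Section 2 sets up the problem, and Section 3 contains the tools. The limit laws are stated in Section 4 and the false-alarm formula in Section 5. Section 6 concludes, and the main proofs are in the appendices.

## 2. Description of the spurious-break problem

The price $X_t=e^{Y_t}$ is observed continuously on $[0,T]$, where
$$dY_t=(\mu-aY_t)\,dt+\sigma\,dW_t .$$
The following assumption is in force throughout.

**Assumption 1.** The volatility $\sigma>0$ is fixed, and $a=a_T\in[0,a_0]$ may depend on $T$. If $a>0$, then $Y$ is stationary. If $a=0$, then $\mu=0$ and $Y_0$ is constant.

Write
$$v=\frac{\sigma^2}{2a}\in(0,\infty],\qquad \gamma_T=\sqrt{\frac{\log T}{2v}} .$$

The analyst fits to $X$ a classical OU model with constant volatility and at most one change in the drift. For an interval $I$, let
$$F(I)=\sup_{f\in\mathrm{span}(1,X)}\Big\{2\int_I f\,dX-\int_I f^2\,dt\Big\}.$$
This is $\tilde R_I'Q_I^{-1}\tilde R_I$ in the notation of CMN. As in their data analysis, the volatility is estimated by the realised variance, here $\hat\sigma^2=\langle X\rangle_T/T$. Twice the log-likelihood ratio for a break at $\tau$ is
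$$\Lambda_T(\tau)=\frac{F([0,\tau])+F([\tau,T])-F([0,T])}{\hat\sigma^2}.\tag{2.1}$$

Fix a minimal segment length $h>0$. Some such restriction is needed, because $F([0,t])\ge(X_t-X_0)^2/t$ is unbounded as $t\downarrow0$. Let $\Lambda_T$ be the maximum of (2.1) over $[h,T-h]$, let $\hat\tau$ be a maximiser, and put $\hat s=\hat\tau/T$. The criterion reports a break, written $\hat m=1$, when $\Lambda_T\ge\mathrm{pen}_T$.

The statistic is unchanged by a linear change of time and by multiplying the path $X$ by a positive factor. **In Section 3 and in all proofs we therefore take $\mu=0$ and $\sigma=1$.** This replaces $(T,h,a)$ by $(\sigma^2T,\sigma^2h,a/\sigma^2)$.

## 3. Earlier results and two new bounds

**Notation.** Limits are taken as $T\to\infty$, and $C,c$ denote positive constants. For $I=[s,t]$, put
$$S_I=\int_IX,\quad A_I=\int_IX^2,\quad V_I=A_I-\frac{S_I^2}{|I|},\quad M_I=\max_IX,\quad D_I=\frac{X_t^2-X_s^2}{2}.$$
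The subscript is omitted when $I=[0,T]$. The process $Y$ is reversible, up to an additive constant if $a=0$. Bounds on these path functionals near $0$ therefore have mirror images near $T$.

### 3.1 Brownian and Gaussian maxima

**(K1) Decomposition at the maximum** (Denisov (1984); Imhof (1984)). Under a measure $\mathrm Q$, let $U$ have the arcsine law, and let $(R_t)_{t\ge0}$ and $(R_{-t})_{t\ge0}$ be three-dimensional Bessel processes from $0$, all independent. Let $Y$ be a Brownian motion with maximum on $[0,T]$ at $\tau^*$. Then $\tau^*/T$ and the path $t\mapsto Y_{\tau^*}-Y_{\tau^*+t}$ are jointly distributed as $U$ and $R|_{[-UT,(1-U)T]}$ under $\mathcal D_T\cdot\mathrm Q$, where
$$\mathcal D_T=\frac{\pi T\sqrt{U(1-U)}}{2R_{-UT}R_{(1-U)T}} .$$

**(K2) The agreement formula.** Under $\mathrm Q$, put $\zeta=\int_{\mathbb R}e^{-2R}$ and define $\rho$ on $[0,\zeta]$ by $\rho(\int_{-\infty}^te^{-2R})=e^{-R_t}$. By the time reversal theorem of Williams (1974) and the skew-product representation, $\rho$ consists of two independent two-dimensional Bessel processes, run from $0$ until they hit $1$ and joined back to back.

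Pitman and Yor (1996) showed that the $d$-dimensional Bessel bridge has a density proportional to $(\text{maximum})^{2-d}$ with respect to such a $d$-dimensional path rescaled to unit length. See also Biane, et al. (2001, Section 4.6). For $d=2$ the density is constant. Thus $(\zeta^{-1/2}\rho(x\zeta))_{0\le x\le1}$ is distributed as the modulus of a standard planar Brownian bridge.

**(K3) High levels of the OU process** (Pickands (1969); Leadbetter, et al. (1983, Chapter 12)). Let $a>0$, let $p$ be the $\mathcal N(0,v)$ density, and put $q(y)=ay\,p(y)$. Let $y/\sqrt v\to\infty$. If $a|J|=1$, then $\mathrm P(\max_JY>y)\sim|J|q(y)$. If $|J|q(y)\to\theta\in(0,\infty)$, then $\mathrm P(\max_JY\le y)\to e^{-\theta}$. It follows that
$$-\log\mathrm P(\max_JY\le y)\sim|J|q(y)\quad\text{when } y/\sqrt v\to\infty,\ a|J|\to\infty,\ |J|q(y)=O(1).\tag{3.1}$$
Indeed, when $|J|q(y)\to0$, the upper bound is a union bound. For the lower bound, concatenate about $\theta/(|J|q(y))$ copies of $J$, use subadditivity, and let $\theta\downarrow0$.

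If $\gamma_T\to\gamma\in(0,\infty)$, let $u=u_T$ be the largest root of $Tq(u)=1$. Then
$$au\to\gamma,\qquad au^2\sim\log T,\qquad Tp(u+k)=(au)^{-1}e^{-2auk-ak^2}.\tag{3.2}$$
By (3.1), $\max_JY=u+O_p(1)$ whenever $|J|\asymp T$.

### 3.2 New results for the analysis of the likelihood ratio

Let $dZ=dX+g\,dt$ with $g\in\mathrm{span}(1,X)$, and define $F_Z$ as $F$ with $dZ$ in place of $dX$. Then $F_Z(I)-F(I)=2\int_Ig\,dX+\int_Ig^2dt$ is additive in $I$, so $F_Z$ may replace $F$ in (2.1). Also, $F_Z(I)^{1/2}$ is the norm of the functional $f\mapsto\int_If\,dZ$ on $\mathrm{span}(1,X)\subset L^2(I)$.

Write $F_0$ for the choice $g=X/2$, and put
$$\eta(t)=\inf\{V_J/M_J^2:\ J\subset[0,t],\ |J|=h\}\le h .$$

**Proposition 3.1.** *Let $I\subset[0,t]$, $|I|\ge h$ and $\eta=\eta(t)$. Then*
$$M_I^2\le\frac{A_I}{\eta},\qquad 0\le F_0(I)-\frac{D_I^2}{A_I}\le\frac{C}{\eta^3}\frac{S_I^2}{|I|},\qquad F_0(I)\le\frac{C}{\eta^3}A_I .\tag{3.3}$$

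*Proof.* Since $d\langle X\rangle=X^2dt$, Itô's formula gives $\int_IX\,dZ=D_I$. Put $N_I=\int_IdZ$, so that $|N_I|\le M_I+S_I/2$. Orthogonalising $1$ against $X$ gives the identity
$$F_0(I)=\frac{D_I^2}{A_I}+\frac{A_I}{|I|V_I}\Big(N_I-\frac{S_ID_I}{A_I}\Big)^2 .$$

The quantity $V_I=\min_x\int_I(X-x)^2$ is monotone and superadditive in $I$. A subinterval of length $h$ containing the maximum gives $\eta M_I^2\le V_I\le A_I\le M_IS_I$. Covering $I$ by subintervals of length $h$, all but one of them disjoint, gives $A_I\le2hV_I/\eta$.

Hence $|D_I|\le A_I/(2\eta)$ and $|N_I-S_ID_I/A_I|\le CS_I/\eta$. Substituting, and using $S_I^2\le|I|A_I$, proves (3.3). ∎

**Proposition 3.2.** *For every $\epsilon>0$, $1/\eta(t)=O_p(t^\epsilon)$, uniformly in $t\ge h$ and $a\in[0,a_0]$.*

*Proof.* Each interval $J$ of length $h$ contains some $J_k=[kh/2,(k+1)h/2]$ and lies in the union $J_k^+$ of $J_k$ and its neighbours. With $\bar Y$ the average of $Y$ over $J_k$,
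$$\frac{M_J^2}{V_J}\le\frac{\exp\{2\,\mathrm{osc}(Y,J_k^+)\}}{\int_{J_k}(Y-\bar Y)^2}.$$
There are $O(t)$ values of $k$, so it suffices to bound every moment of the right side uniformly.

For the numerator, use $\mathrm E(Y_t-Y_s)^2\le|t-s|$ with the Sudakov–Fernique and Borell inequalities.

The denominator is at least $\sum_{j\le n}\langle Y,e_j\rangle^2$ for any orthonormal $e_1,\dots,e_n\in L^2(J_k)$ orthogonal to the constants. The covariance matrix of this Gaussian vector is nonsingular and continuous in $a\in[0,a_0]$, so its density is uniformly bounded. This bounds the negative moments of order less than $n/2$, and $n$ is arbitrary. ∎

## 4. Limit laws in the estimation of the change point

### 4.1 When a few peaks carry the realised variance

**Proposition 4.1.** *Let $a=0$, and let $\tau^*$ be the time of the highest price. Then $\hat\tau-\tau^*=O_p(1)$, and*
$$\Big(\frac{\Lambda_T}{\sigma^2T},\ \hat s\Big)\xrightarrow{D}\Big(\sup_{0<x<1}\frac{|B(x)|^4}{4x(1-x)},\ U\Big),$$
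*where $B$ is a standard planar Brownian bridge and $U$ is an independent arcsine variable.*

Linear growth persists well inside the mean-reverting range.

**Proposition 4.2.** *Let $\gamma_T\to\gamma\in(0,1)$. Let $\rho$ be an instantaneously reflecting Bessel process of dimension $2-2\gamma$ started at $0$, and let $\zeta$ be the time at which its local time at $0$ reaches $1$. Then*
$$\frac{\Lambda_T}{\sigma^2T}\xrightarrow{D}\sup_{0<x<\zeta}\frac{\rho(x)^4}{4x(\zeta-x)}\in(0,\infty).$$

By scaling, the normalisation of the local time is immaterial. The path $\rho$ rescaled to unit length is the pseudo-bridge of Biane, et al. (1987).

### 4.2 When the realised variance obeys the law of large numbers

**Proposition 4.3.** *Let $\gamma_T\to\gamma\in(1,2)$, and put*
$$b_T=\frac{e^{4u_T-4v}}{4\sigma^2T}=T^{4/\gamma-2/\gamma^2-1+o(1)} .$$
*Then, for $y>0$,*
$$\mathrm P(\Lambda_T\le yb_T)\to\exp\Big\{-\mathrm B\big(1-\tfrac\gamma2,1-\tfrac\gamma2\big)\,y^{-\gamma/2}\Big\},$$
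*where $\mathrm B$ is the beta function. Moreover, $\hat s$ converges to the $\mathrm{Beta}(1-\frac\gamma2,1-\frac\gamma2)$ law and is asymptotically independent of $\Lambda_T/b_T$.*

**Proposition 4.4.** *Let $\gamma_T\to\gamma\in(2,\infty]$ and $\log\log T=O(e^{v/2})$. Then, for $y>0$,*
$$\mathrm P(\Lambda_T\le ye^{4v})\to e^{-4/y},\qquad \frac{\log\min(\hat\tau,T-\hat\tau)-8v}{4\sqrt v}\xrightarrow{D}\mathcal N(0,1).$$
*The limit law of $\hat s$ puts mass $1/2$ at each of $0$ and $1$.*

These four propositions are proved in Appendix A.

**Remark 1.** Proportional trimming does not remove the false break in Propositions 4.1 and 4.3. If the search is confined to $[\epsilon T,(1-\epsilon)T]$, the false-alarm probability is asymptotically at least the mass that the limit law of $\hat s$ gives to $[\epsilon,1-\epsilon]$.

## 5. Existence of a spurious change point

**Assumption 2.** The ratio $\mathrm{pen}_T/\log T$ is bounded away from $0$ and $\infty$.

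This covers the four penalties compared by CMN, including $2\log(T/\Delta_t)$ with a step $\Delta_t$ that is fixed or polynomially small.

**Proposition 5.1.** *Under Assumptions 1 and 2,*
$$\sup_{0\le a\le a_0}\Big|\,\mathrm P(\hat m=0)-\exp\Big(-\frac{4e^{2\sigma^2/a}}{\mathrm{pen}_T}\Big)\Big|\longrightarrow0,$$
*where the second term is read as $0$ at $a=0$.*

The proof is in Appendix B.

**Corollary 5.1.** *The probability of a false break tends to $0$ if and only if $e^{2\sigma^2/a}/\log T\to0$. It tends to $1$ if and only if $e^{2\sigma^2/a}/\log T\to\infty$.*

**Remark 2.** For fixed $a>0$, the SIC thus remains consistent under the null on the wrong scale, but extremely slowly. The governing quantity is $e^{2\sigma^2/a}=\mathrm EX^4/(\mathrm EX^2)^2$. With $\mathrm{pen}_T=2\log(T/\Delta_t)$, the limit formula equals $1/2$ at
$$T/\Delta_t=\exp\Big(\frac{2}{\log2}\,e^{2\sigma^2/a}\Big).$$

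## 6. Conclusion

When a constant-volatility OU model is fitted to the exponential of an OU process, the likelihood ratio mistakes a price peak for a structural break. We found the exact boundary beyond which a logarithmic penalty fails to prevent this, together with the false-alarm probability on that boundary.

Proposition 5.1 covers every bounded sequence $a_T$. We have not derived limit laws for $\Lambda_T$ at $\gamma=1$, at $\gamma=2$, or at $\gamma=0$ with $a>0$. Periodic regressors and sampling at a fixed step are also not treated.

## Appendix A. Proofs of Propositions 4.1–4.4

### A.1 Preliminaries for the proofs of Propositions 4.1 and 4.2

Put
$$\Theta_T(\tau)=\frac{X_\tau^4}{4A_{[0,\tau]}A_{[\tau,T]}} .$$

**Lemma A.1.** *Suppose that, after multiplying $X$ by a positive, possibly random, factor,*
$$S=O_p(T^{3/10}),\qquad A_{[0,T^{4/5}]}+A_{[T-T^{4/5},T]}=O_p(T^{-1/5}),\qquad 1/A=O_p(1).\tag{A.1}$$
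*Then $\sqrt{\Lambda_T(\tau)/T}=\sqrt{\Theta_T(\tau)}+o_p(1)$ uniformly on $[h,T-h]$.*

*Proof.* Let $I$ have an endpoint at $0$ or $T$, with $|I|\ge h$. Then $S_I^2/|I|=O_p(T^{-1/5})$ uniformly. This follows from the first condition if $|I|>T^{4/5}$, and from $S_I^2/|I|\le A_I$ otherwise. Propositions 3.1 and 3.2 give $F_0(I)=D_I^2/A_I+o_p(1)$ uniformly.

Next,
$$X_0^4/A_{[0,\tau]}\le M_{[0,h]}^4/A_{[0,h]}\le A_{[0,h]}/\eta(T)^2=o_p(1),$$
and similarly at $T$. Hence $F_0([0,T])=o_p(1)$, and $F_0(I)^{1/2}=X_\tau^2/(2\sqrt{A_I})+o_p(1)$ for $I=[0,\tau]$ and $I=[\tau,T]$. Insert these and $\hat\sigma^2=A/T$ in (2.1). ∎

*Proof of Proposition 4.1.* Normalise so that $M=1$, and use (K1). The $\mathrm Q$-law of $\mathcal D_T$ does not depend on $T$, so these densities are uniformly integrable. Statements of the form $o_p$ or $O_p$ under $\mathrm Q$ therefore hold under the true law.

A three-dimensional Bessel process started at $r$ satisfies $\mathrm E(1/R_t)=r^{-1}\mathrm P(|\mathcal N(0,t)|\le r)$. Consequently $\mathrm E_{\mathrm Q}(\mathcal D_T\mid U,R|_{[-K,K]})\to1$ for each $K$, almost surely and, by Scheffé's lemma, in $L^1$. By approximation, $\mathrm E_{\mathrm Q}(\mathcal D_T\Xi)\to\mathrm E_{\mathrm Q}\Xi$ for every bounded measurable function $\Xi$ of $(U,R)$.

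Under $\mathrm Q$, almost surely, $R_t\ge|t|^{1/3}$ for large $|t|$, and the oscillation of $R$ on $[t-h,t+h]$ is $O(\sqrt{\log|t|})$. Thus (A.1) holds. Also, locally uniformly in $t$,
$$\Theta_T(\tau^*+t)\to\Theta(t)=\frac{e^{-4R_t}}{4\int_{-\infty}^te^{-2R}\int_t^\infty e^{-2R}} .$$
For $t\ge h$ with $\tau^*+t\le T-h$,
$$\Theta_T(\tau^*+t)\le\frac{e^{-4R_t}}{4\int_0^he^{-2R}\int_t^{t+h}e^{-2R}} .$$
This bound is free of $T$ and tends to $0$ as $t\to\infty$. Negative $t$ are treated in the same way.

Since $\Theta(0)>0$, Lemma A.1 gives $\hat\tau-\tau^*=O_p(1)$. It also shows that $(\Lambda_T/T,\hat s)$ converges to the $\mathrm Q$-law of $(\sup\Theta,U)$. Finally, $\sup\Theta=\sup_x\rho(x)^4/(4x(\zeta-x))$ with $\rho$ as in (K2). This expression is invariant under Brownian scaling, so (K2) identifies its law. ∎

*Proof of Proposition 4.2.* Normalise by taking $X=e^{Y-u}$.

*Step 1: the first two conditions in (A.1).* Since $\max Y=u+O_p(1)$, we may restrict the integrals to $\{Y\le u+K\}$ with $K$ fixed. By (3.2), the restricted $A_I$ has mean at most
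$$\frac{C|I|}{T}\int_{-\infty}^Ke^{2(1-au)k}\,dk=O(|I|/T).$$
For $k\le0$ and $au\le1$, we have $(1-2au)k\le au|k|$. The restricted $S$ therefore has mean
$$\frac1{au}\int_{-\infty}^Ke^{(1-2au)k-ak^2}dk\le C\big(1+a^{-1/2}e^{au^2/4}\big)=T^{1/4+o(1)} .$$

*Step 2: convergence of the path.* We use the scale and speed method of Stone (1963). Let
$$\Sigma(y)=\int_0^ye^{az^2}dz\Big/\int_0^ue^{az^2}dz .$$
Since $\int_0^ue^{az^2}dz\sim e^{au^2}/(2au)=Tp(0)/2$, we have
$$1/\Sigma'(y)=(1+o(1))\tfrac T2p(y),\qquad \Sigma(u+k)\to e^{2\gamma k},\qquad \Sigma(k\sqrt v)\to0 .$$
Here $k$ is fixed and the $o(1)$ does not depend on $y$.

Write $\Sigma(Y_t)=\Sigma(Y_0)+\beta_{r(t)}$, where $r(t)=\int_0^t\Sigma'(Y)^2$ and $\beta$ is a Brownian motion independent of $Y_0$. Realise all the processes with the same $\beta$ and the same standard normal variable $Y_0/\sqrt v$. If $L_r^z$ are the local times of $\beta$, the occupation formula reads
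$$\int_0^tf(Y)=(1+o(1))\frac T2\int f(y)\,L_{r(t)}^{\Sigma(y)-\Sigma(Y_0)}\,p(y)\,dy .$$

Regard $X_t$, $t/T$ and $A_{[0,t]}$ as functions of $r=r(t)$. Almost surely, locally uniformly in $r$,
$$X_t\to(\beta_r^+)^{1/(2\gamma)},\qquad \frac tT\to\frac{L_r^0}2,\qquad A_{[0,t]}\to\mathcal A(r)=\frac1{4\gamma^2}\int_0^\infty z^{1/\gamma-2}L_r^z\,dz .$$
The first limit holds because the monotone functions $\exp(\Sigma^{-1}(z)-u)$ converge to $(z^+)^{1/(2\gamma)}$. The other two follow from (3.2) and dominated convergence, since $L_r^z$ is continuous and compactly supported in $z$.

The process defined by $\rho(\mathcal A(r))=(\beta_r^+)^{1/(2\gamma)}$ has scale function $x^{2\gamma}$ and speed measure $\gamma^{-1}x^{1-2\gamma}dx$. It is therefore the Bessel process in the statement. Moreover, $r(h)\to0$, while $r(T-h)$ and $r(T)$ tend to $r^*=\inf\{r:L_r^0>2\}$. Thus $A\to\zeta=\mathcal A(r^*)>0$, an inverse local time of $\rho$. This completes (A.1).

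For each $\epsilon>0$, we also obtain
$$\max_{h\le\tau\le T-h}\frac{X_\tau^4}{4(A_{[0,\tau]}\vee\epsilon)(A_{[\tau,T]}\vee\epsilon)}\to\max_{0\le x\le\zeta}\frac{\rho(x)^4}{4(x\vee\epsilon)((\zeta-x)\vee\epsilon)} .\tag{A.2}$$

*Step 3: the ends.* We claim that, for $\delta>0$,
$$\limsup_T\mathrm P\big(\exists\,\tau\in[h,T]:\ A_{[0,\tau]}\le\epsilon,\ X_\tau^4>\delta A_{[0,\tau]}\big)\le C\sqrt{\epsilon/\delta}.\tag{A.3}$$
Where $A_{[0,\tau]}\le T^{-1/10}$, (3.3) gives $X_\tau^4/A_{[0,\tau]}\le T^{-1/10}/\eta(T)^2=o_p(1)$.

With probability tending to one, $X_0^2\le A_{[0,h]}/\eta(T)\le T^{-1/10}$ and, because $\gamma<1$, $\min_{[0,T]}Y>-1/a$. Now
$$d(X^2)=2X^2dW+(2-2aY)X^2dt,$$
so $X_t^2-4A_{[0,t]}$ is a local supermartingale until $Y$ reaches $-1/a$. Let $x\ge T^{-1/10}$. By optional stopping, the probability that the preceding event holds and $X^2$ reaches $y$ while $A_{[0,t]}\le x$ is at most $5x/y$. Take $y=\sqrt{\delta x/2}$ and sum over $x=2^{-j}\epsilon\ge T^{-1/10}$. This proves (A.3).

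By (A.3), its mirror image and $1/A=O_p(1)$, the left side of (A.2) approximates $\max\Theta_T$ in probability as $T\to\infty$ and then $\epsilon\downarrow0$. In particular, $\max\Theta_T$ is tight. The right side of (A.2) increases to the asserted limit, which is therefore finite. Lemma A.1 finishes the proof. ∎

### A.2 Preliminaries for the proofs of Propositions 4.3 and 4.4

Here $X=e^Y$ and $v\ge1/(2a_0)$. Let $\|\cdot\|$ be the norm of $L^2(p)$, and put $\ell(t)=\log\log(t+20)$.

**Lemma A.2.** *The following hold uniformly in $v$ and in the continuous function $f$.*

1. *If $f\ge0$, then $\sup_{t>0}t^{-1}\int_0^tf(Y)=O_p(\mathrm Ef(Y_0))$.*
2. *For $j=2,4$, $\sup_{t\ge h}X_t^j/t=O_p(e^{j^2v/2})$.*
3. *If $\mathrm Ef(Y_0)=0$, then $\sup_{t\ge h}\big|\int_0^tf(Y)\big|/\sqrt{t\ell(t)}=O_p(v\|f\|)$.*

*Proof.* Part 1 is the maximal ergodic theorem.

For a nonnegative stationary process $H$, a union bound over the intervals $[kh,(k+1)h]$ gives
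$$\mathrm P\Big(\sup_{t\ge h}H_t/t>y\Big)\le\frac{\mathrm E\sup_{[0,h]}H}{yh}.\tag{A.4}$$
The process $Y_t-e^{-at}Y_0$ is independent of $Y_0$, and its maximum on $[0,h]$ has uniformly bounded exponential moments. Hence $\mathrm E\sup_{[0,h]}X^j\le Ce^{j^2v/2}$, which proves part 2.

For part 3 we use the usual martingale decomposition. The generator of $Y$ has spectral gap $a$, so the equation $\frac12G''-ayG'=-f$ has a $C^2$ solution with $\|G\|\le2v\|f\|$ and $\|G'\|^2\le4v\|f\|^2$. Then
$$\int_0^tf(Y)=G(Y_0)-G(Y_t)+\int_0^tG'(Y)\,dW .$$
This identity and Doob's inequality give $\mathrm E\sup_{[0,h]}G(Y)^2\le Cv^2\|f\|^2$, so (A.4) controls the first two terms. By part 1, the bracket of the last term is at most $t\,O_p(v\|f\|^2)$ for all $t$. A Brownian time change and the law of the iterated logarithm complete the proof. ∎

Suppose now that $\liminf\gamma_T>1$. Fix a small $\epsilon\in(0,1/2)$ and put
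$$w=\log\log T,\qquad t_0=e^{(2+\epsilon)v}w,\qquad d_T=e^{(1+\epsilon)v}w,\qquad \Psi_T(\tau)=\frac{e^{4Y_\tau-4v}}4\Big(\frac1\tau+\frac1{T-\tau}\Big).$$
For $\epsilon$ small enough, $t_0\le T^{1-c}$.

**Lemma A.3.** *Uniformly on $[h,T-h]$,*
$$\sqrt{\Lambda_T(\tau)}=\frac{1+o_p(1)}{\sqrt{1-e^{-v}}}\sqrt{\Psi_T(\tau)}\ \mathbf 1\{t_0\le\tau\le T-t_0\}+O_p(d_T).$$

*Proof.* *Step 1: the design matrix.* Let $b=e^{(4+\epsilon/2)v}\sqrt w$, and split $X^2=(X^2\wedge b)+(X^2-b)^+$. Exponential tilting gives
$$e^{-2v}\mathrm E(X_0^2-b)^+\le\mathrm P\Big(\mathcal N(0,1)>\frac{\epsilon\sqrt v}4+\frac{\log w}{4\sqrt v}\Big)\le\mathrm P\big(\mathcal N(0,1)>\tfrac12\sqrt{\epsilon\log w}\big)\to0 .$$
Also, $\|X^2\wedge b\|^2\le be^{2v}$, and
$$v^2be^{-2v}\ell(t_0)/t_0=v^2e^{-\epsilon v/2}\ell(t_0)/\sqrt w\to0 .$$
Parts 1 and 3 of Lemma A.2 yield $A_{[0,t]}=te^{2v}(1+o_p(1))$ uniformly for $t\ge t_0$. In particular, $\hat\sigma^2=e^{2v}(1+o_p(1))$.

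Let $m=e^{v/2}$ and $\varsigma^2=e^{2v}-e^v$ be the mean and variance of $X_0$, and put $\tilde X=X-m$. Part 3 gives $\int_0^t\tilde X=o_p(t\varsigma)$ uniformly for $t\ge t_0$. The Gram matrix of $(1,\tilde X/\varsigma)$ on $[0,t]$ is therefore $t(\mathrm{Id}+o_p(1))$ in that range.

*Step 2: long segments.* Take $dZ=dX+a^*\tilde X\,dt$ with $a^*=e^{2v}/(2\varsigma^2)$. Then
$$\int_0^tdZ=X_t-X_0+a^*\int_0^t\tilde X,\qquad \int_0^t\tilde X\,dZ=\frac{\tilde X_t^2-\tilde X_0^2}2+\int_0^tg,$$
where
$$g=a^*\tilde X^2-\tfrac12X^2=(a^*-\tfrac12)X^2-2a^*mX+a^*m^2 .$$
The function $g$ has mean zero. Since $0<a^*-\frac12\le Ce^{-v}$ and $\|X^2\|=e^{4v}$, we have $\|g\|\le Ce^{3v}$.

By parts 2 and 3 of Lemma A.2, uniformly on $[t_0,T]$,
$$\frac1{\sqrt t}\int_0^tdZ=O_p(ve^v\sqrt w),\qquad \frac1{\varsigma\sqrt t}\int_0^t\tilde X\,dZ=\frac{X_t^2}{2\varsigma\sqrt t}+O_p(ve^{2v}\sqrt w).$$
With Step 1, this gives
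$$e^{-v}F_Z([0,t])^{1/2}=(1+o_p(1))\frac{X_t^2}{2\varsigma e^v\sqrt t}+O_p(d_T).\tag{A.5}$$
The same bounds for the reversed path give the analogue for $[T-t,T]$, with $X_{T-t}$ in place of $X_t$. At $t=T$ the whole of (A.5) is $O_p(d_T)$, because $X_T^2=O_p(e^{2v})$.

*Step 3: short segments.* For $h\le\tau\le t_0$,
$$F_Z([0,\tau])^{1/2}\le F_0([0,\tau])^{1/2}+\big\|(a^*-\tfrac12)X-a^*m\big\|_{L^2[0,t_0]} .$$
Since $A_{[0,t_0]}=O_p(t_0e^{2v})$, Propositions 3.1 and 3.2 bound the right side by $O_p(e^vt_0^{1/2+\epsilon'})$ for any $\epsilon'>0$. This is $O_p(e^vd_T)$ for small $\epsilon'$.

For these $\tau$, part 2 of Lemma A.2 shows that the leading term for the complementary segment $[\tau,T]$ is $O_p(t_0/\sqrt T)=O_p(d_T)$. The right end is treated in the same way. Substitution in (2.1) proves the lemma. ∎

Observe that $\Psi_T(t)\le\lambda$ exactly when
$$Y_t\le u_\lambda(t):=v+\tfrac14\log\frac{4\lambda t(T-t)}T .$$

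**Lemma A.4.** *Let $v\to\infty$. Let $J_1,\dots,J_n$ be non-overlapping subintervals of $[t_0,T/2]$ or $[T/2,T-t_0]$, across each of which $\min(t,T-t)$ varies by a factor bounded away from $1$. Let $\lambda_i\ge1$. Suppose that $\int_{J_i}q(u_{y\lambda_i}(t))\,dt\to\nu_i(y)$ for $y>0$, with $\nu_i$ finite and continuous. Then*
$$\mathrm P\big(\max_{J_i}\Psi_T\le\lambda_i\text{ for all }i\big)\to\exp\Big(-\sum_i\nu_i(1)\Big).$$

*Proof.* Fix a small $\delta>0$. Cut the intervals into blocks $J$ across which $\min(t,T-t)$ varies by a factor between $1+\delta/3$ and $1+\delta$. On each block, bound $u_{\lambda_i}$ by its minimum and by its maximum. These constants exceed $v$, and they lie between $u_{\lambda_i/(1+\delta)}(t)$ and $u_{\lambda_i(1+\delta)}(t)$ throughout the block. The function $q$ is decreasing at such levels.

Delete a piece of length $|J|^{1/2}$ from the right end of each block. By (3.1), the deleted pieces have total crossing probability $o(1)$. The strong mixing coefficient of $Y$ at lag $t$ is at most $e^{-at}$. Treating the remaining pieces as independent therefore costs at most $\sum_Je^{-a|J|^{1/2}}$. This tends to $0$, since the block lengths grow geometrically from order at least $t_0$, and $a\sqrt{t_0}\to\infty$.

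Applying (3.1) to each block, all limit points of the probability lie between $\exp(-\sum_i\nu_i(1/(1+\delta)))$ and $\exp(-\sum_i\nu_i(1+\delta))$. Let $\delta\downarrow0$. ∎

We also use an elementary fact. Independent variables with distribution functions $\exp(-c_iy^{-\alpha})$ have a unique largest member. Its index equals $i$ with probability $c_i/\sum_jc_j$ and is independent of its value.

*Proof of Proposition 4.3.* We have $u_{yb_T}(sT)=u_T+\frac14\log(ys(1-s))$. By (3.2),
$$Tq(u_{yb_T}(sT))\to(ys(1-s))^{-\gamma/2}.$$
For $t_0\le sT\le T-t_0$, the left side is at most $C(s(1-s))^{-au_T/2}$. Since $\gamma<2$, dominated convergence applies.

Take a finite partition of $[0,1]$ into intervals $E_i$, with $1/2$ as a division point. By Lemma A.4, the maxima of $\Psi_T/b_T$ over the sets $TE_i\cap[t_0,T-t_0]$ converge to independent variables of the above form, with
$$\alpha=\gamma/2,\qquad c_i=\int_{E_i}(s(1-s))^{-\gamma/2}\,ds .$$

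Finally, $\log b_T=(8\gamma-2\gamma^2-4+o(1))v$, and $8\gamma-2\gamma^2-4>2$ for $1<\gamma<3$. Thus $d_T^2=o(b_T)$ for small $\epsilon$. Lemma A.3 transfers the joint convergence to the maxima of $\Lambda_T(\cdot)/b_T$. The elementary fact gives the joint limit of $(\Lambda_T/b_T,\hat s)$. ∎

*Proof of Proposition 4.4.* Here $v\to\infty$ and $d_T^2=o(e^{4v})$. Take $\lambda=ye^{4v}$, and first use the boundary $z=v+\frac14\log(4\lambda t)$. Then
$$\log t=4z-8v-\log(4y),\qquad q(z)\,dt=\frac{az}{y}\,p(z-4v)\,dz .$$
On $z\ge0$ this measure has mass tending to $2/y$, because $4av=2$. Under its normalised version, $(\log t-8v)/(4\sqrt v)$ is asymptotically standard normal.

For large $T$ and small $c$, we have $\log t_0\le3v$ and $\log T^{1-c}\ge(8+c)v$. The range outside $[t_0,T^{1-c}]$ therefore has vanishing mass. Moreover, $t(T-t)/T\sim t$ uniformly on $[t_0,T^{1-c}]$, and $t(T-t)/T\ge t/2$ on $[T^{1-c},T/2]$. By monotonicity of $q$, the true boundary gives the same limits.

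Split $[t_0,T/2]$ at $\exp(8v+4x\sqrt v)$, and split the right half symmetrically. Let $\Phi$ be the standard normal distribution function. Lemma A.4 gives four independent limits with $\alpha=1$ and
$$(c_i)=\big(2\Phi(x),\ 2(1-\Phi(x)),\ 2(1-\Phi(x)),\ 2\Phi(x)\big).$$
Lemma A.3 and the elementary fact give all three assertions. ∎

## Appendix B. Proof of Proposition 5.1

It suffices to treat sequences $(T,a_T)$ along which $\gamma_T\to\gamma\in[0,\infty]$ and $e^{4v}/\mathrm{pen}_T\to\omega\in[0,\infty]$. We must show that $\mathrm P(\Lambda_T<\mathrm{pen}_T)\to e^{-4\omega}$. If $\gamma<\infty$, then $v\ge c\log T$, and so $\omega=\infty$.

**Case 1: $a=0$, or $0<\gamma<1$.** Apply Proposition 4.1 or 4.2.

**Case 2: $\gamma=0$ with $a>0$, or $\gamma=1$.** Since $a\to0$, the process $Y-Y_0$ converges to Brownian motion on compact intervals, and so does its reversed counterpart. Hence $M/\max(M_{[0,h]},M_{[T-h,T]})\to\infty$ in probability. In particular, the time $\tau^*$ of the maximum lies in $[h,T-h]$ with probability tending to one.

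Apply (3.3) at $\tau^*$, and bound both $A_{[0,\tau^*]}$ and $A_{[\tau^*,T]}$ by $A$. This gives
$$\Lambda_T\ge\frac{T(M^2-X_0^2)(M^2-X_T^2)}{2A^2}-\frac{CS^2}{\eta(T)^3A}\ \ge\ \frac{cTM^4}{A^2}-\frac{CS^2}{\eta(T)^4M^2}\tag{B.1}$$
with probability tending to one.

Suppose that $\gamma=1$. Then $2v\sim\log T$, so
$$M=T^{1+o_p(1)},\qquad A=O_p(Te^{2v})=O_p(T^{2+o(1)}),\qquad S=O_p(Te^{v/2})=O_p(T^{5/4+o(1)}).$$
By (B.1) and Proposition 3.2, $\Lambda_T\ge T^{1-o_p(1)}$.

Suppose that $\gamma=0$. Let $H_y$ be the first time that $Y\ge y$, where $y\le1/(4a)$. Before $H_y$, the drift $(\frac12-aY)X$ of $X$ is at least $X/4$. Thus $\mathrm E\int_0^{H_y}X\le4e^y$ from every starting point.

The lemma of Khas'minskii (1959) states that a nonnegative additive functional whose mean is at most $1/2$ from every starting point has exponential moment at most $2$. Therefore
$$\mathrm P\Big(\int_0^{H_y}X>16e^y\log T\ \Big|\ Y_0\Big)\le2T^{-2}.$$
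Take a union bound over the levels $y=Y_0+j\le1/(4a)$ with integer $1\le j\le T$.

Gaussian bounds give $a\max Y=O_p(\sqrt{a\log T})=o_p(1)$ and $\max Y-Y_0=O_p(\sqrt T)$. With probability tending to one, the first level $Y_0+j$ above $\max Y$ is thus among those considered, and then $S\le16eM\log T$. Since $A\le MS$, (B.1) gives $\Lambda_T\ge cT/\log^2T$ with probability tending to one.

**Case 3: $1<\gamma\le2$.** Since $\max_{[T/3,2T/3]}Y=u_T+O_p(1)$, the maximum of $\Psi_T$ over that interval is $b_Te^{O_p(1)}$. As in the proof of Proposition 4.3, $d_T^2=o(b_T)$, and $b_T\ge T^{1/2+o(1)}$. Lemma A.3 gives $\Lambda_T/\mathrm{pen}_T\to\infty$ in probability.

**Case 4: $\gamma>2$ and $\omega>0$.** Here $\log T=O(e^{4v})$, so Proposition 4.4 applies and gives the limit $e^{-4\omega}$.

**Case 5: $\omega=0$.** Here $\gamma=\infty$ and $e^{4v}=o(\log T)$. Part 2 of Lemma A.2 and its mirror image give $\max\Psi_T=O_p(e^{4v})$. By Lemma A.3,
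$$\Lambda_T=O_p\big(e^{4v}+e^{3v}(\log\log T)^2\big)=o_p(\log T).$$
This completes the proof. ∎
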